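# Three E-Steps Suffice for Monotone Acceleration of the EM Algorithm in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation maximization (EM) algorithm increases the likelihood without computing it. The usual general purpose accelerations lose this property and restore ascent by testing trial points. We show that such tests are unnecessary when the complete data form a regular exponential family. From three exact E-steps on a line we compute a step along which the likelihood cannot decrease, whatever the observation mechanism, and without any smoothness constant. The resulting algorithms never evaluate the likelihood, never reject a step, and ascend from each E-step to the next.

The first algorithm has error $O(1/k^2)$ when the log-likelihood is concave in the natural parameter on a compact convex level set. Near any nondegenerate maximizer, its restarted version replaces EM's factor $(1-\rho)^{-1}$ by its square root, where $\rho$ is the largest fraction of missing information. The second algorithm converges quadratically near such a maximizer, with $p+4$ E-steps per cycle in dimension $p$.

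The number three is minimal. In a Gaussian example, steps whose ascent follows from two past E-steps, or from one E-step and the Hessian, are at most twice as long as EM steps. For general complete data, under concavity and a moment condition, we also determine the best worst case rate that can be certified by $m$ conditional moments at the current iterate.

**Keywords:** *accelerated EM algorithm, monotone likelihood, Kullback proximal point, superlinear convergence, moment inequalities.*

## 1 Introduction

The EM algorithm [5] is the standard method for maximum likelihood estimation from incomplete data, with applications from emission tomography [22] to mixtures and censored regression. Its iterates increase the likelihood by construction, so the likelihood need not even be programmed. Its weakness is speed. Near a maximizer at which the largest fraction of missing information is $\rho$, it needs on the order of $(1-\rho)^{-1}\log(1/\epsilon)$ iterations to reach accuracy $\epsilon$. For a concave log-likelihood, its guaranteed error after $k$ iterations is $O(1/k)$ [11].

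Faster general schemes have been built on Aitken and Newton steps [15], conjugate gradients [9], quasi-Newton updates [12], squared extrapolation [23] and Anderson mixing [8]. They guarantee ascent only if the likelihood is monitored. This defect motivated Chrétien and Hero [4], who identified EM as a proximal point algorithm with a Kullback–Leibler penalty. They proved that driving the weight of the penalty to zero gives a monotone, superlinearly convergent iteration. However, their exact step optimizes a function containing the likelihood itself, and their trust region implementation evaluates the likelihood at each candidate and may discard it. The underlying question remains: can EM be accelerated in general while ascent continues to hold by construction?

There is a reason to expect a negative answer. A concave function with Lipschitz gradient may bend as sharply as possible just beyond the region explored so far. In the worst case, a method which may never query a worse point is therefore only twice as fast as gradient ascent, however much it remembers (Section 6.2).

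The contribution of this paper is a positive answer for all regular exponential families of complete data. The Kullback penalty comes from a cumulant generating function, and the curvature of such a function cannot disappear without warning. We obtain the following results.

- Three E-steps on a line give an explicit cubic lower bound for the E-step further along the line. This yields a step that is monotone in every model (Theorem 1).
- Using this step, an algorithm with no tuning parameter attains the rate $O(1/k^2)$ when the log-likelihood is concave in the natural parameter on a compact convex level set (Theorem 2). Near any nondegenerate maximizer, suitably spaced restarts give accuracy $\epsilon$ in $O((1-\rho)^{-1/2}\log(1/\epsilon))$ E-steps.
- The same step can replace the trust region test of [4]. It also gives local quadratic convergence from ordinary E-steps alone (Theorem 3).
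- Two E-steps do not suffice for either kind of acceleration, nor does one E-step together with the Hessian (Theorem 5).

Outside exponential families, we show under concavity and a moment condition that $m$ conditional moments give a monotone algorithm with error $O(k^{-m})$ when $m$ is odd. This order cannot be improved using $m+1$ moments (Theorems 4 and 5).

Other methods ascend without evaluating the likelihood, but they need more knowledge of the model or gain less. Space alternation [6] and parameter expansion [14] redesign the complete data. Quadratic minorization [2] and monotone overrelaxation [24] remain linearly convergent in general. The damped Newton method [20] needs a known self-concordance constant. Monotone versions of Nesterov's method use objective values, either in comparisons [1] or in line searches [19].

Several of our ingredients are borrowed. The cubic bound rests on Pearson's inequality between skewness and kurtosis [21]. The outer loop of Algorithm 1, with weights chosen after the line step, is adapted from [19]. Differencing E-steps to estimate a Hessian goes back at least to [16]. Odd order improvements of Jensen's bound were used by Leisink and Kappen [13], and the extremal role of Gauss quadrature in moment problems is classical [10].

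Section 2 fixes the setting and Section 3 derives the monotone step. Sections 4 and 5 treat global and superlinear convergence. Section 6 covers general complete data and the lower bounds, and Section 7 gives two applications.

## 2 Background

Let $y$ be the observed data, with density $g(y;\theta)$ and log-likelihood $l(\theta)=\log g(y;\theta)$. The observation is a function of complete data $X$ with density $f(x;\theta)$.

**Assumptions 1.**

(i) $f(x;\theta)=f_0(x)\exp\{\theta^{\sf T}S(x)-A(\theta)\}$ is a minimal exponential family whose natural parameter space $\Theta\subset\mathbb R^p$ is open.

(ii) $0<g(y;\theta)<\infty$ on $\Theta$, and the M-step below always has a solution in $\Theta$.

(iii) $S=S_1+\dots+S_N$, where the $S_j$ are conditionally independent given $y$.

Condition (iii) is no restriction, since $N=1$ is allowed. Taking one term per observation will make the rates uniform in the sample size.

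With $B_j(\theta)=\log {\sf E}[e^{(\theta-\theta^0)^{\sf T}S_j}\mid y;\theta^0]$ and $B=\sum_jB_j$, we have $l=B-A$ up to a constant. An *E-step* at $\theta$ computes
$$
s_j(\theta)={\sf E}[S_j\mid y;\theta]=\nabla B_j(\theta),\qquad s(\theta)=\sum_js_j(\theta),
$$
and hence $\nabla l=s-\nabla A$. The *M-step* from $\bar\theta$ maximizes the strictly concave function
$$
Q(\theta,\bar\theta)=\theta^{\sf T}s(\bar\theta)-A(\theta),
$$
which equals $-\infty$ outside $\Theta$. We count E-steps, regard computations involving only $A$ as available, and assume exact arithmetic.

Let $I(\bar\theta,\theta)$ be the Kullback–Leibler divergence between the conditional laws of $X$ given $y$ under $\bar\theta$ and $\theta$. Then
$$
l(\theta)-l(\bar\theta)=Q(\theta,\bar\theta)-Q(\bar\theta,\bar\theta)+I(\bar\theta,\theta).\tag{1}
$$
The Kullback proximal iteration of [4] maximizes $l-\beta I(\bar\theta,\cdot)$, and $\beta=1$ gives EM. Thus EM uses only $I\ge0$, and a longer step requires a better lower bound on $I$.

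Along a line, put $\varphi(t)=l(\theta+td)$ and $h_j(t)=d^{\sf T}s_j(\theta+td)$. Each $h_j$ is nondecreasing, so for $t\ge0$,
$$
\varphi'(t)=\sum_jh_j(t)-d^{\sf T}\nabla A(\theta+td)\ \ge\ \frac{d}{dt}Q(\theta+td,\theta).\tag{2}
$$
Hence $l$ is nondecreasing along any segment from $\theta$ on which $Q(\cdot,\theta)$ is nondecreasing. This includes the segment traversed by an EM step.

## 3 Extrapolation of the E-step

### 3.1 A cubic lower bound

Let $h$ be the derivative of a cumulant generating function on an open interval, such as one of the $h_j$. Then $V=h'$, $V'$ and $V''$ are the second, third and fourth cumulants of the exponentially tilted law. Either $V\equiv0$ or $V>0$ everywhere.

**Lemma 1.** *Suppose that $V>0$ and put $\gamma=V'/V$. Then $V''\ge V(\gamma^2-2V)$. Moreover, for all $\xi,\xi'$,*
$$
V(\xi')\ge V(\xi)+\gamma(\xi)\big(h(\xi')-h(\xi)\big)-\big(h(\xi')-h(\xi)\big)^2.\tag{3}
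$$

*Proof:* Let $Z$ have the centered tilted law. Expanding ${\sf E}(Z^2-\gamma Z-V)^2\ge0$ gives Pearson's inequality ${\sf E}Z^4\ge V^2+\gamma^2V$. Since $V''={\sf E}Z^4-3V^2$, the first claim follows.

That claim is equivalent to $(\gamma+2h)'\ge0$. Now $\gamma+2h$ is the derivative of $V+h^2$ with respect to $h$. The second moment $V+h^2$ is therefore a convex function of the mean $h$, and (3) is its tangent inequality. ∎

Given the values of $h$ at $0,\tau,2\tau$, where $\tau>0$, define
$$
v=\frac{h(2\tau)-h(0)}{2\tau},\qquad c=\frac{h(2\tau)-2h(\tau)+h(0)}{2\tau^2},\qquad \lambda=\max\{v^{1/2},|c|^{1/3}\},
$$
$$
P(t)=h(0)+vt+ct(t-2\tau),\qquad \omega(t)=t(t-\tau)(t-2\tau).
$$
The quadratic $P$ interpolates the three values. For $t>2\tau$, the interpolation remainder formula gives
$$
h(t)-P(t)=\tfrac16V''(\xi)\,\omega(t)\quad\text{for some }\xi\in(0,t).\tag{4}
$$

**Proposition 1.** *For every $t\ge2\tau$ in the domain of $h$,*
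$$
h(t)\ \ge\ P(t)-8\lambda^4\omega(t).\tag{5}
$$

*Proof:* We may assume $V>0$ and $t>2\tau$. Put $\delta=h(t)-h(0)$. We first show that the point $\xi$ in (4) satisfies
$$
V''(\xi)\ge-4(v+2\delta^2)^2.\tag{6}
$$
Write $V=V(\xi)$ and $\gamma=|\gamma(\xi)|$. By Lemma 1, we need only consider the case $\gamma^2<2V$. By the mean value theorem, $v=V(\xi')$ for some $\xi'\in(0,2\tau)$. Since $|h(\xi')-h(\xi)|\le\delta$, inequality (3) yields
$$
V\le v+\gamma\delta+\delta^2 .
$$
Using $\gamma\delta\le\gamma^2/4+\delta^2\le V/2+\delta^2$, we get $V\le2v+4\delta^2$. Using instead $2\gamma\delta-\gamma^2\le\delta^2$, we get $2V-\gamma^2\le2v+3\delta^2$. Multiplying these two bounds and applying Lemma 1 proves (6).

Now suppose that (5) fails at $t$. Since $h(t)\ge h(2\tau)=P(2\tau)$,
$$
8\lambda^4\omega(t)<P(t)-P(2\tau)=(t-2\tau)(v+ct).
$$
Put $x=\lambda t$. As $t-\tau\ge t/2$, this gives $4x^2<1+x$, so $x<0.65$. We also have $h(t)<P(t)$, whence
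$$
\delta\le vt+|c|t^2\le\lambda(x+x^2)<1.08\,\lambda .
$$
By (6),
$$
\tfrac16V''(\xi)\ge-\tfrac23\big(1+2(1.08)^2\big)^2\lambda^4>-8\lambda^4 .
$$
Then (4) shows that (5) holds at $t$, a contradiction. ∎

### 3.2 The three-point step

Let $P_j$ and $\lambda_j$ be the above quantities for $h_j$, and put
$$
\psi(t)=\sum_j\big[P_j(t)-8\lambda_j^4\,\omega(t)\big]-d^{\sf T}\nabla A(\theta+td).\tag{7}
$$
The sum is a single cubic polynomial. Once its four coefficients are known, evaluating $\psi$ requires no access to the data.

**Procedure 1 (three-point step from $\theta$ along $d$).**

*Step 1.* If $d^{\sf T}\nabla l(\theta)\le0$, set $t^*=0$ and return $\theta$.

*Step 2.* Let $2\tau$ maximize $Q(\theta+td,\theta)$ over $t\in[0,1]$. Perform E-steps at $\theta+\tau d$ and then at $\theta+2\tau d$.

*Step 3.* Let $t^*$ be the first zero of $\psi$ in $[2\tau,1]$, or $t^*=1$ if there is none. Return $\theta+t^*d$.

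For a compact set $\Omega\subset\Theta$, define the finite constant
$$
M=\sup_{\|u\|=1}\ \sum_j\ \sup_{\theta\in\Omega}\ {\sf E}\Big[\big(u^{\sf T}(S_j-s_j(\theta))\big)^4\,\Big|\,y;\theta\Big].
$$
It enters the analysis only.

**Theorem 1.** *Under Assumptions 1, Procedure 1 is well defined for every $\theta\in\Theta$ and $d\in\mathbb R^p$, and $l$ is nondecreasing along the whole segment from $\theta$ to $\theta+t^*d$. If this segment lies in $\Omega$ and $t^*<1$, then*
$$
d^{\sf T}\nabla l(\theta+t^*d)\le 9M\|d\|^4(t^*)^3.\tag{8}
$$

*Proof:* The claims are clear if Step 1 returns. Otherwise $\tau>0$, and $\varphi'\ge0$ on $[0,2\tau]$ by (2). In particular $\psi(2\tau)=\varphi'(2\tau)\ge0$.

The function $A$ is lower semicontinuous and is infinite outside the open set $\Theta$. If the line reaches the boundary of $\Theta$ at some $t\le1$, then $A$ and its derivative along the line tend to $+\infty$ there, so $\psi$ vanishes earlier. Thus $\theta+t^*d\in\Theta$. By Proposition 1, $\varphi'\ge\psi\ge0$ on $[2\tau,t^*]$. This proves monotonicity.

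If $t^*<1$, then $\psi(t^*)=0$, and (4) gives
$$
\varphi'(t^*)=\omega(t^*)\sum_j\big[\tfrac16V_j''(\xi_j)+8\lambda_j^4\big].
$$
Here $v_j$ is a value of $V_j$ on the segment, and $2c_j$ is a value of $V_j'$. Each of $V_j^2$, $|V_j'|^{4/3}$ and $V_j''$ is at most the fourth central moment of $d^{\sf T}S_j$ at the same point. The sum is therefore at most $9M\|d\|^4$. Finally, $0\le\omega(t^*)\le(t^*)^3$. ∎

Inequality (8) says that the step falls short of its target only where the remaining slope is very small. This is what permits acceleration.

## 4 Convergence of the accelerated algorithm

### 4.1 Monotonicity

**Algorithm 1.** Set $z^0=\theta^0$ and $W_0=0$. For $k=0,1,\dots$, perform the following cycle.

*Step 1.* Put $d_k=z^k-\theta^k$. Apply Procedure 1 from $\theta^k$ along $d_k$, obtaining $\eta^k=\theta^k+t_kd_k$.

*Step 2.* Let $\theta^{k+1}$ be the EM update of $\eta^k$. Record
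$$
G_k=\nabla l(\eta^k),\qquad e_k=G_k^{\sf T}d_k,\qquad q_k=Q(\theta^{k+1},\eta^k)-Q(\eta^k,\eta^k).
$$
If $G_k=0$, stop and regard the sequence as constant from then on.

*Step 3.* Set $W_{k+1}=W_k+a_k$ and $z^{k+1}=z^k+a_kG_k$, where $a_k$ is the positive solution of
$$
\tfrac12\|G_k\|^2a_k^2+e_k\,(a_k-W_{k+1}t_k)=W_{k+1}q_k+\frac{\|d_k\|^2}{4(k+1)^2}.\tag{9}
$$

Equation (9) is quadratic in $a_k$. For $k=0$ its positive root is $2q_0/\|G_0\|^2$. For $k\ge1$ we have $e_kt_k\ge0$ and $W_kq_k>0$, so the left side is smaller than the right at $a_k=0$, and there is exactly one positive root.

A cycle uses at most four E-steps. No E-step is taken at $z^k$, which need not belong to $\Theta$.

Let $\Omega$ be the connected component of $\{l\ge l(\theta^0)\}$ containing $\theta^0$. When $\Omega$ is compact, let $L$ bound the eigenvalues of $\nabla^2A$ on it.

**Proposition 2.** *Under Assumptions 1, $l$ is nondecreasing along the polygonal path through the successive E-step locations of Algorithm 1. If $\Omega$ is compact, then*
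$$
q_k\ge\frac{\|G_k\|^2}{2L},\tag{10}
$$
*and every accumulation point of $\{\eta^k\}$ is stationary.*

*Proof:* The first claim follows from Theorem 1 and (2). In particular, the path stays in $\Omega$.

Put $r(t)=Q(\eta^k+tG_k,\eta^k)$. As long as this ray stays in $\Omega$, we have $r'(t)\ge(1-Lt)\|G_k\|^2$. By (2), the ray cannot leave $\Omega$ while $r'>0$. The bound therefore holds on $[0,1/L]$, and integration gives (10).

By (1), $\sum_kq_k\le\max_\Omega l-l(\theta^0)$. Hence $G_k\to0$. ∎

### 4.2 Rate of convergence

**Assumptions 2.** The set $\Omega$ is compact and convex, and $l$ is concave on $\Omega$.

Let $\theta^*$ maximize $l$ on $\Omega$, and put
$$
\Delta_k=l(\theta^*)-l(\theta^k),\qquad D=\max_{\theta\in\Omega}\|\theta-\theta^*\|,\qquad \Lambda=\max\{4L,\,512MD^2\}.
$$

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for all $k\ge1$,*
$$
\Delta_k\le\frac{3\Lambda D^2}{2k^2}=\frac{\max\{6LD^2,\ 768MD^4\}}{k^2}.
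$$

*Proof:* If the algorithm stops, concavity shows that it has found a maximizer. For the cycles before any stop, define
$$
\Psi_k=W_k\Delta_k+\tfrac12\|z^k-\theta^*\|^2+\tfrac12D^2 .
$$
Since $l(\theta^{k+1})\ge l(\eta^k)+q_k$, concavity gives the two bounds
$$
\Delta_{k+1}\le\Delta_k-t_ke_k-q_k,\qquad \Delta_{k+1}\le G_k^{\sf T}(\theta^*-\eta^k)-q_k .
$$
Multiply them by $W_k$ and $a_k$ respectively and add. Using $z^k-\eta^k=(1-t_k)d_k$ and then (9), we obtain
$$
\Psi_{k+1}-\Psi_k\le e_k(a_k-W_{k+1}t_k)+\tfrac12a_k^2\|G_k\|^2-W_{k+1}q_k=\frac{\|d_k\|^2}{4(k+1)^2}.
$$
Now $d_0=0$, $\Psi_0\le D^2$ and $\|d_k\|^2\le2\|z^k-\theta^*\|^2+2D^2\le4\Psi_k$. Therefore
$$
\Psi_k\le D^2\prod_{i\ge2}(1+i^{-2})\le D^2\prod_{i\ge2}\frac{i^2}{i^2-1}=2D^2 .
$$
It follows that
$$
W_k\Delta_k\le\tfrac32D^2,\qquad \|d_k\|^2\le8D^2.\tag{11}
$$

It remains to prove $W_k\ge k^2/\Lambda$, which holds for $k=0$. Suppose it holds for $k$ but $W_{k+1}<(k+1)^2/\Lambda$. Then
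$$
\alpha:=\frac{a_k}{W_{k+1}}=1-\frac{W_k}{W_{k+1}}\le\min\Big\{1,\frac2{k+1}\Big\}.
$$
Hence $W_{k+1}\alpha^2<4/\Lambda\le1/L$, and (10) gives
$$
\tfrac12\|G_k\|^2a_k^2<W_{k+1}q_k.\tag{12}
$$

The other term on the left of (9) is $W_{k+1}e_k(\alpha-t_k)$. If $t_k\ge\alpha$, then $e_k\ge0$ and this term is nonpositive. If $t_k<\alpha$, then (8) applies. Since $t^3(\alpha-t)\le27\alpha^4/256\le\alpha^4/9$, we get from (11)
$$
W_{k+1}e_k(\alpha-t_k)\le M\|d_k\|^4W_{k+1}\alpha^4\le\frac{128MD^2\|d_k\|^2}{\Lambda(k+1)^2}\le\frac{\|d_k\|^2}{4(k+1)^2}.
$$
In either case, adding (12) contradicts (9). Thus $W_k\ge k^2/\Lambda$ for all $k$, and (11) completes the proof. ∎

Call a stationary point a *nondegenerate maximizer* if $\nabla^2l$ is negative definite there. At such a point the local rate of EM is the largest eigenvalue $\rho<1$ of $(\nabla^2A)^{-1}\nabla^2B$ [5].

**Corollary 1.** *Let Assumptions 1 hold.*

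*(a) If Assumptions 2 hold and $-\nabla^2l\succeq\mu\,\mathrm{Id}$ on $\Omega$ with $\mu>0$, then any run of at least $(6\Lambda/\mu)^{1/2}$ cycles started in $\Omega$ halves the likelihood error.*

*(b) Let $\theta^0$ be close enough to a nondegenerate maximizer, and use linear coordinates in which $\nabla^2A(\theta^0)=\mathrm{Id}$. If Algorithm 1 is restarted every $\lceil5(1-\rho)^{-1/2}\rceil$ cycles, then each run halves the likelihood error.*

*Proof:* Within $\Omega$, the level set of a point with error $\Delta$ has squared radius at most $2\Delta/\mu$, and its constant $\Lambda$ is no larger than that of $\Omega$. Theorem 2 gives (a).

As $\theta^0$ tends to a nondegenerate maximizer, $\Omega$ shrinks to that point and Assumptions 2 hold. We may take $L\to1$ and $\mu\to1-\rho$, while $MD^2\to0$. Thus $6\Lambda/\mu\to24/(1-\rho)$, which gives (b). ∎

The restart length $n$ need not be known. In epoch $r=0,1,\dots$, perform $2^{r-i}$ runs of length $2^i$ for each $i\le r$. By monotonicity, runs of the wrong length do no harm. The error is then halved $b$ times within $O(nb\log(2nb))$ E-steps.

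## 5 Second order approximations without a trust region

### 5.1 Preservation of fast local convergence

Let $\theta^*$ be a nondegenerate maximizer. Fix a closed ball $U\subset\Theta$ around it on which $\mu\,\mathrm{Id}\preceq-\nabla^2l\preceq L\,\mathrm{Id}$ with $\mu>0$, and define $M$ on $U$. On this ball,
$$
\tfrac\mu2\|\theta-\theta^*\|^2\le l(\theta^*)-l(\theta)\le\tfrac L2\|\theta-\theta^*\|^2 .
$$
Hence, for $\theta$ close enough to $\theta^*$, every point $\theta'$ of a continuous ascent path from $\theta$ satisfies
$$
\|\theta'-\theta^*\|\le(L/\mu)^{1/2}\|\theta-\theta^*\|.\tag{13}
$$

**Proposition 3.** *Under Assumptions 1, let $\theta$ be close enough to $\theta^*$ and let $\vartheta\in U$ be any proposed next iterate. The output $\eta$ of Procedure 1 along $d=\vartheta-\theta$ satisfies*
$$
\|\eta-\theta^*\|\le\Big(1+\frac L\mu\Big)\|\vartheta-\theta^*\|+\frac{9M}{\mu}\|d\|^3 .
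$$

*Proof:* We may assume $d\ne0$ and $t^*<1$. By (8) and strong concavity,
$$
9M\|d\|^4\ge\varphi'(t^*)\ge\varphi'(1)+(1-t^*)\mu\|d\|^2 .
$$
Also $\varphi'(1)\ge-L\|\vartheta-\theta^*\|\,\|d\|$. These inequalities bound $\|\eta-\vartheta\|=(1-t^*)\|d\|$, and the triangle inequality gives the claim. ∎

Procedure 1 thus makes any proposal monotone while preserving superlinear convergence of order up to three. For example, the second order Kullback proximal step of [4] is
$$
\vartheta=\theta+\big(\beta\nabla^2B(\theta)-\nabla^2l(\theta)\big)^{-1}\nabla l(\theta).
$$
With $r=\|\theta-\theta^*\|$, it satisfies $\|\vartheta-\theta^*\|=O(\beta r+r^2)$. Passing it through Procedure 1 with $\beta_k\to0$ gives a monotone, locally superlinear iteration with no acceptance test.

### 5.2 Implementation with ordinary E-steps

The Hessian can itself be estimated along an ascent path.

**Algorithm 2.** Given $\theta^k$, set $w_0=\theta^k$. Stop whenever a zero gradient is met.

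*Step 1.* For $i=1,\dots,p$, let $b_i$ be the normalized gradient of $l$ at $w_{i-1}$. Choose a unit vector $n_i$ orthogonal to $u_1,\dots,u_{i-1}$ with $n_i^{\sf T}b_i\ge0$. Put
$$
u_i=\frac{n_i+b_i}{\|n_i+b_i\|},\qquad w_i=w_{i-1}+\sigma_iu_i,
$$
where $\sigma_i$ maximizes $Q(w_{i-1}+\sigma u_i,w_{i-1})$ over $\sigma\in[0,1]$.

*Step 2.* Define the matrix $H$ by $\sigma_iHu_i=\nabla l(w_i)-\nabla l(w_{i-1})$ for $i=1,\dots,p$. Put $d=-H^{-1}\nabla l(w_p)$, or $d=0$ if $H$ is singular.

*Step 3.* Apply Procedure 1 from $w_p$ along $d$, obtaining $\eta^k$. Let $\theta^{k+1}$ be the EM update of $\eta^k$.

**Theorem 3.** *Under Assumptions 1, Algorithm 2 uses at most $p+4$ E-steps per cycle, and the conclusions of Proposition 2 hold for it. If it does not stop and a nondegenerate maximizer $\theta^*$ is an accumulation point of $\{\theta^k\}$, then $\theta^k\to\theta^*$ and*
$$
\|\theta^{k+1}-\theta^*\|=O(\|\theta^k-\theta^*\|^2).
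$$
*The same convergence holds, barring finite termination, whenever $\theta^0$ is close enough to $\theta^*$.*

*Proof:* We have
$$
u_i^{\sf T}b_i=u_i^{\sf T}n_i=\big((1+n_i^{\sf T}b_i)/2\big)^{1/2}\ge2^{-1/2}.
$$
Hence $\sigma_i>0$, and $u_i$ is at distance at least $2^{-1/2}$ from the span of its predecessors. The matrix $[u_1,\dots,u_p]$ has unit columns and determinant at least $2^{-p/2}$ in modulus. Its inverse is therefore bounded in terms of $p$ alone, and $H$ is well defined.

Step 1 ascends by (2), so the proof of Proposition 2 applies. The E-steps are taken at $w_0,\dots,w_p$, at the two points of Procedure 1, and at $\eta^k$.

Let $r=\|\theta^k-\theta^*\|$ be small. By (13), the segments of Step 1 lie within $O(r)$ of $\theta^*$. Thus $Hu_i=\nabla^2l(\theta^*)u_i+O(r)$ for every $i$, and so $H=\nabla^2l(\theta^*)+O(r)$. It follows that $w_p+d=\theta^*+O(r^2)$. Proposition 3 gives $\eta^k=\theta^*+O(r^2)$, and (13) gives the same bound for $\theta^{k+1}$. Once one iterate is close enough to $\theta^*$, this estimate applies to all later ones and implies convergence. ∎

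## 6 The information needed for monotone acceleration

Fix the complete data family. We say that a step $\theta\to\theta^+$ is *certified* by some information if $l(\theta^+)\ge l(\theta)$ under every observation mechanism that produces the same information. This places no restriction on how the step is computed. Every step of Algorithms 1 and 2 is certified by at most three E-steps.

### 6.1 General complete data

Outside exponential families, higher moments can take the place of earlier E-steps. In this subsection we drop Assumptions 1 and assume, as in [4], that the conditional laws of $X$ given $y$ are mutually absolutely continuous. Under the conditional law at $\bar\theta$, put
$$
Z=\log\frac{f(X;\theta)}{f(X;\bar\theta)},\qquad \tilde Z=Z-{\sf E}Z .
$$
Then $l(\theta)-l(\bar\theta)={\sf E}Z+I$, where $I=\log{\sf E}e^{\tilde Z}$. For odd $m$, define
$$
I_m=\log\max\Big\{1,\ \sum_{i=0}^m\frac{{\sf E}\tilde Z^i}{i!}\Big\}.
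$$
Odd Taylor polynomials lie below the exponential, as used in [13], and the logarithm is 1-Lipschitz on $[1,\infty)$. Hence
$$
0\le I-I_m\le\frac{{\sf E}\big[\tilde Z^{m+1}e^{|\tilde Z|}\big]}{(m+1)!}.\tag{14}
$$
Let $\theta^{k+1}$ maximize ${\sf E}Z+I_m$ with $\bar\theta=\theta^k$, assuming that the moments exist and the maximum is attained. This is a proximal iteration with penalty $I-I_m$. It is monotone and uses only $m$ conditional moments.

**Theorem 4.** *Let $m$ be odd. Suppose that $\Omega=\{l\ge l(\theta^0)\}$ is compact and convex, and that $l$ is continuous and concave on it. Suppose also that the right side of (14) is at most $M_m\|\theta-\bar\theta\|^{m+1}$ for $\theta,\bar\theta\in\Omega$. Then, in the notation of Section 4.2,*
$$
\Delta_k\le M_m\big((m+1)D\big)^{m+1}k^{-m}.
$$

*Proof:* We use the standard argument for tensor methods [18]. Comparing $\theta^{k+1}$ with $\theta^k+t(\theta^*-\theta^k)$ gives, for $t\in[0,1]$,
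$$
\Delta_{k+1}\le(1-t)\Delta_k+M_m(tD)^{m+1}.
$$
Take $t=1-(k/(k+1))^{m+1}\le(m+1)/(k+1)$. Then
$$
(k+1)^{m+1}\Delta_{k+1}\le k^{m+1}\Delta_k+M_m\big((m+1)D\big)^{m+1},
$$
and summation finishes the proof. ∎

### 6.2 Lower bounds

Let the complete data be $S\sim\mathcal N(\theta,1)$ together with a binary observation $Y$, where ${\sf P}(Y=1\mid S)=w(S)$. We observe $y=1$.

If $\nu$ is a finitely supported probability measure and $0<\varepsilon<1$, the density of $\nu*\mathcal N(0,\varepsilon)$ relative to $\mathcal N(\bar\theta,1)$ is bounded. A multiple of this density is a valid $w$. Every such convolution is therefore the conditional law of $S$, at any prescribed $\bar\theta$, in a model satisfying Assumptions 1.

The *reference model* has conditional law $\mathcal N(0,1-\mu)$ at $\theta=0$, where $0<\mu<1/2$. In it,
$$
s(\theta)=(1-\mu)\theta,\qquad l(\theta)=-\tfrac12\mu\theta^2+\text{const},
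$$
and EM multiplies $\theta$ by $1-\mu$. We start at $\theta^0=-1$. Then $L=D=1$, $M\le3$, and $M_m$ is bounded independently of $\mu$.

**Theorem 5.** *Consider any sequence $\{\theta^i\}$ in the reference model with $\theta^0=-1$.*

*(a) Suppose that each step $\theta^i\to\theta^{i+1}$ is certified either by the E-steps at two of the points $\theta^0,\dots,\theta^i$, or by the conditional mean and variance of $S$ at $\theta^i$. Then*
$$
|\theta^{i+1}|\ge(1-2\mu)|\theta^i| .
$$
*In particular, $\Delta_k\ge1/(32k)$ when $\mu=1/(4k)$.*

*(b) For each odd $m$ there is $c_m>0$ with the following property. If $\mu=c_m(2k)^{-m}$ and each step is certified by the first $m+1$ conditional moments of $S$ at its starting point, then $\Delta_k\ge c_m(2k)^{-m}/8$.*

*Proof:* Inductively, let the iterates so far be nondecreasing and negative. Write $\theta=\theta^i$ and $u=\theta^{i+1}-\theta$. Ascent in the reference model itself gives $0\le u\le2$.

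*Two E-steps.* Let their locations be $\theta'<\theta''\le\theta$. If they coincide, we supply an extra E-step further left, which can only help certification. For small $\varepsilon>0$, put
$$
m'=(1-\mu-\varepsilon)\theta',\qquad m''=(1-\mu-\varepsilon)\theta'',\qquad z_+=m''+\varepsilon .
$$
There is $z_-<m'$ such that
$$
\log\frac{m''-z_-}{z_+-m''}-\log\frac{m'-z_-}{z_+-m'}=(z_+-z_-)(\theta''-\theta').
$$
Indeed, the left side minus the right tends to $+\infty$ as $z_-\uparrow m'$, and to $-\infty$ as $z_-\to-\infty$.

This equation says that some law $\nu$ on $\{z_-,z_+\}$ has tilted means $m'$ at $\theta'$ and $m''$ at $\theta''$. The model with conditional law $\nu*\mathcal N(0,\varepsilon)$ at $0$ therefore reproduces both E-steps. On $[\theta,\theta+u]$, its E-step at $t$ is at most $z_++\varepsilon t\le s(\theta)+O(\varepsilon)$. Integrating its score and letting $\varepsilon\to0$, we see that certification requires
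$$
0\le\mu|\theta|u-\tfrac12u^2.\tag{15}
$$

*Moments.* Write $m+1=2n$. Let $\Gamma=\mathcal N(0,\sigma^2)$ with $\sigma^2=1-\mu-\varepsilon$, and let $\Gamma_n$ be its $n$-point Gauss quadrature rule [7]. This is a symmetric probability measure with the same moments as $\Gamma$ up to order $2n-1$. The quadrature remainder formula gives
$$
\int F\,d\Gamma-\int F\,d\Gamma_n\ge\frac{E}{(2n)!}\inf F^{(2n)},\qquad E=n!\,\sigma^{2n},\tag{16}
$$
for smooth integrable $F$, with equality for $F(z)=z^{2n}$.

For large $R$ and $r\in[0,2E]$, subtract from $\Gamma$ an atom of mass $rR^{-2n}$ at $-R$. This changes the moments of orders $0,\dots,2n-1$ by $O(1/R)$. Gauss nodes and weights depend continuously on these moments. The changed moments are therefore those of a positive $n$-point measure which tends to $\Gamma_n$ as $R\to\infty$, uniformly in $r$.

Adding the atom back gives a finitely supported probability measure $\zeta$ that matches $\Gamma$ up to order $2n-1$. Its moment of order $2n$ exceeds that of $\Gamma$ by $r-E+o(1)$. By the intermediate value theorem, some $r$ matches this moment as well. Since $u\ge0$, we have $\int e^{uz}d\zeta\to\int e^{uz}d\Gamma_n$ as $R\to\infty$.

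The model with conditional law $\zeta*\mathcal N(s(\theta),\varepsilon)$ at $\theta$ reproduces the first $2n$ moments of the reference model. Letting $R\to\infty$ and then $\varepsilon\to0$, certification requires
$$
0\le\mu|\theta|u-\tfrac12\mu u^2-\Big[\log\int e^{uz}d\Gamma-\log\int e^{uz}d\Gamma_n\Big],\tag{17}
$$
where now $\sigma^2=1-\mu$.

*Conclusion.* For $n=1$, $\Gamma_1$ is the point mass at $0$, and (17) reduces to (15). In both cases of (a) we thus have $u\le2\mu|\theta|$, which also continues the induction. If $\mu=1/(4k)$, then $|\theta^k|\ge1/2$ and $\Delta_k\ge\mu/8$.

For (b), apply (16) to $F(z)=\cosh(uz)$. Since $\sigma^2\ge1/2$ and $\int e^{uz}d\Gamma\le e^2$, the bracket in (17) is at least $c_mu^{m+1}$, where
$$
c_m=\frac{n!}{2^n(2n)!\,e^2}.
$$
Hence $u\le(\mu/c_m)^{1/m}=1/(2k)$. The first $k$ iterates stay in $[-1,-1/2]$, and $\Delta_k\ge\mu/8$. ∎

Part (a) excludes both superlinear convergence and the rate of Theorem 2. Part (b) and Theorem 4 show that the best worst case rates certified by $1,2,3,4,5,\dots$ moments at the current iterate are $k^{-1},k^{-1},k^{-3},k^{-3},k^{-5},\dots$

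The probabilistic origin of $B$ is essential. Replace $B$ beyond $\theta^i$ by its tangent line. The resulting objective is concave, has a 1-Lipschitz derivative, and agrees with all past values and gradients, yet it forces (15). For general smooth concave objectives, therefore, the bound in (a) holds even with unlimited memory.

## 7 Application to censored and Poisson data

### 7.1 Censored regression

Let $X_j\sim\mathcal N(x_j^{\sf T}\theta,1)$, $j=1,\dots,N$, be independent, and suppose that we observe only which interval of a fixed partition contains each $X_j$. Probit regression is a special case. Take $S_j=x_jX_j$, and normalize a full rank design so that $\sum_jx_jx_j^{\sf T}=N\,\mathrm{Id}$. Then $A(\theta)=N\|\theta\|^2/2$, and $\psi$ in (7) is a cubic polynomial.

The log-likelihood is concave, and a standard normal variable conditioned on an interval has fourth central moment at most $3$ [3]. Put $\kappa=\sup_{\|u\|=1}N^{-1}\sum_j(u^{\sf T}x_j)^4$. If the initial level set is bounded, Theorem 2 gives
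$$
\frac{l(\theta^*)-l(\theta^k)}{N}\le\frac{\max\{6D^2,\ 2304\,\kappa D^4\}}{k^2}.
$$
The sample size, the dimension and the censoring enter only through $D$ and $\kappa$.

### 7.2 The Poisson inverse problem

Let the count $y_j$ be Poisson with mean $\sum_iP_{ji}e^{\theta_i}$, and let the complete data record the pixel of origin of each detected photon [22]. Assumptions 1 hold if every pixel is seen by a detector with a positive count and every such detector sees some pixel.

Take one term of $S$ per photon. All photons at detector $j$ share the function
$$
h_j(t)=\frac{\sum_id_iP_{ji}e^{\theta_i+td_i}}{\sum_iP_{ji}e^{\theta_i+td_i}},
$$
which costs one additional forward projection per E-step. Both algorithms are monotone from every start. Corollary 1(b) and Theorem 3 apply near a nondegenerate maximizer with positive intensities. The global rate of Theorem 2 is not asserted here, since $l$ need not be concave in the log-intensities.

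## 8 Conclusions

In regular exponential families, acceleration of EM is compatible with ascent by construction. Three E-steps recover enough of the Kullback penalty to give quadratic convergence near nondegenerate maximizers and, for concave likelihoods with compact level sets, the orders of convergence of Nesterov's method [17]. Two E-steps, or the gradient and Hessian at one point, cannot certify more than twice the EM step in the worst case.

The analysis assumes exact E-steps, and its constants have not been optimized. When the likelihood is a cheap by-product of the E-step, a monitored method may well be faster in practice. Boundary maximizers and Monte Carlo E-steps are not covered.
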